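# A Short Proof Of The Radius–Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimally robust estimator loses efficiency when it is tuned to the wrong neighborhood radius. Theorem 2.1 of Rieder, Kohl and Ruckdeschel (2008) shows how to minimize the worst such loss over an interval of radii: one balances the losses at the two ends. For a completely unknown radius and positive minimum bias, the solution does not depend on the risk.

We give a short, self-contained proof of all parts of this theorem, including the clipped form of the solution for contamination and, in one dimension, for total variation. The risk may be any convex, isotone, homogeneous function of bias and standard deviation that depends on both. The proof needs no boundedness or continuity of Lagrange multipliers in the radius. It also dispenses with the differentiability of the risk and with the additional monotonicity hypothesis of the original statement.

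*Key Words and Phrases:* Infinitesimal neighborhoods; influence curves; homogeneous risk; inefficiency; least favorable radius; radius–minimax estimator.

*AMS/MSC classification:* 62F35, 62C20.

## 1 Introduction and Summary

### 1.1 The Radius

of a neighborhood fixes the weight of bias against variance, and it is seldom known. Rieder, Kohl and Ruckdeschel (2008), RKR for short, therefore divide the risk of a procedure by the best risk attainable at the true radius, and minimize the supremum of this *inefficiency* over an interval of radii.

Their Theorem 2.1 is the basis of this method. Its proof is distributed over Ruckdeschel and Rieder (2004; Theorem 6.1), Kohl (2005; Lemma 2.2.3), and a technical report by Ruckdeschel (2005). We rely here on the accounts of these works in RKR (Subsection 2.3) and in Kohl, Ruckdeschel and Rieder (2010; Subsection 3.3, Appendix B.1). That proof follows the optimal influence curve as the radius varies. It needs the Lagrangian solution for each radius, bounds on the multipliers, their continuity properties, and the monotonicity of bias and variance.

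### 1.2 In This Note

we construct the balanced influence curve first, by one convex minimization, and find its radius afterwards. The continuity of the optimal influence curve in the radius, and its limits at $0$ and $\infty$, are then not needed. Lagrange multipliers appear only once, for one influence curve, to exhibit its clipped form.

### 1.3 Three Observations

carry the proof, under assumptions (B) and (G) of Section 2:

(i) The quotient of the risks of any two influence curves is monotone in the radius. The inefficiency is a supremum of such quotients, so it is largest at an end of the interval.

(ii) An influence curve that minimizes the larger of the two boundary inefficiencies makes them equal.

(iii) No competitor beats this influence curve at both ends. By connectedness, there is a radius in between at which no competitor beats it at all.

### 1.4 Comparison With Earlier Work

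The theorem is due to the authors named in Subsection 1.1, and the ingredients of our proof have precedents too.

In decision theory, Weber (2023) reduces worst-case relative performance to two extremal ratios, under hypotheses that include monotone log-differences. Weber (2026) treats linearly weighted criteria, and optimizes the worst of the single-criterion ratios. These are the closest relatives of (i) and (ii) known to us. In our setting, monotone log-differences follow from the assumptions on the risk, by the logarithmic substitution familiar from geometric programming.

The argument for (iii) is the level set method from elementary proofs of the minimax theorem of Sion (1958); confer Joó (1980) and Komiya (1988). The clipped form goes back to Hampel (1968; Lemma 5) and Rieder (1994; Section 5.5). We include a proof of it and claim no novelty there.

Section 2 fixes the setting and states the theorem. Section 3 contains the proof. Beyond elementary facts, it uses only two textbook tools: weak compactness and nearest points for closed bounded convex sets in Hilbert space, and the existence of a subgradient of a convex function on $\mathbb R^n$ at an interior point of its domain.

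## 2 General Concept

### 2.1 Setup

#### 2.1.1 Ideal model

Expectations refer to the ideal distribution $P$. The scores $\Lambda\in L_2^k(P)$ are centered, with regular covariance $\mathcal I$, and $D\in\mathbb R^{p\times k}$ has rank $p$. Define
$$T\colon L_2^p(P)\to\mathbb R^{p\times(1+k)},\qquad T\zeta=(\mathrm E\,\zeta,\ \mathrm E\,\zeta\Lambda').$$
A *partial influence curve* (pIC) is a solution of $T\eta=(0,D)$. Write $\sigma(\eta)=(\mathrm E|\eta|^2)^{1/2}$. The classical pIC $\hat\eta=D\mathcal I^{-1}\Lambda$ is orthogonal to the kernel of $T$. Hence it is the only pIC of minimum variance $\sigma_{\min}^2=\operatorname{tr}D\mathcal I^{-1}D'$.

The map $T$ is onto a finite-dimensional space, and so is its restriction to the dense subspace $L_\infty^p(P)$. We fix a linear right inverse $S$ of $T$ with values in $L_\infty^p(P)$. If bounded functions $\zeta_n$ tend to $\hat\eta$ in $L_2$, so do the bounded pICs $\zeta_n+ST(\hat\eta-\zeta_n)$. Thus $\sigma_{\min}$ is also the infimum of $\sigma$ over the bounded pICs.

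#### 2.1.2 Neighborhoods

The neighborhood system enters only through its standardized maximum bias $\omega$. We assume:

**(B)** $\omega\colon L_2^p(P)\to[0,\infty]$ is a lower semicontinuous seminorm, finite on bounded functions and nonzero on pICs.

This holds for the infinitesimal neighborhoods of RKR, unconditional or conditional. Their bias terms are defined as $\sup_q|\mathrm E\,\eta q|$, where $q$ ranges over an $L_1$-bounded set of bounded tangents whose closed linear span contains the coordinates of $\Lambda$; confer Rieder (1994; Subsections 5.3.1, 7.3.2). Every such supremum satisfies (B).

For contamination ($*=c$), and for total variation ($*=v$) with $k=1$, the bias of a pIC is
$$\omega_c(\eta)=\sup\nolimits_P|\eta|,\qquad \omega_v(\eta)=\sup\nolimits_P\eta-\inf\nolimits_P\eta. \tag{2.1}$$
In these two cases we use (2.1) as the definition on all of $L_2^p(P)$.

Let $\Psi$ be the convex set of pICs of finite bias, and $\omega_{\min}=\inf_\Psi\omega$. This infimum need not be attained. It is positive in the cases (2.1), since there $|D|\le\omega(\eta)\,\mathrm E|\Lambda|$.

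#### 2.1.3 Risk and inefficiency

Bias and standard deviation are combined by a function $G$. We assume:

**(G)** $G\colon(0,\infty)^2\to(0,\infty)$ is convex and nondecreasing in each argument, and is not a function of one argument alone. It is homogeneous: for some function $\mu=\mu_G$,
$$G(\nu w,\nu s)=\mu(\nu)\,G(w,s)\qquad(\nu,w,s>0).$$

The risk of $\eta\in\Psi$ at radius $r\in(0,\infty)$ is
$$R(\eta,r)=G\big(r\omega(\eta),\sigma(\eta)\big).$$
At the two extreme radii we put
$$R(\eta,0)=\mu(\sigma(\eta)),\qquad R(\eta,\infty)=\mu(\omega(\eta)).$$
The minimum risk and the inefficiency are
$$V(r)=\inf_{\zeta\in\Psi}R(\zeta,r),\qquad \rho(\eta,r)=R(\eta,r)/V(r).$$

Call $\eta\in\Psi$ *undominated* if
$$\zeta\in\Psi,\quad \omega(\zeta)\le\omega(\eta),\quad \sigma(\zeta)\le\sigma(\eta)\quad\Longrightarrow\quad\zeta=\eta.$$
For $0<r<\infty$, Lemma 3.2 shows that $R(\cdot,r)$ has exactly one undominated minimizer. This is the $G$-optimal pIC $\eta_r$. If $G$ is strictly isotone, there is no other minimizer. As in RKR, we write
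$$\omega_r=\omega(\eta_r),\qquad\sigma_r=\sigma(\eta_r),\qquad \rho_G(r',r)=\rho(\eta_{r'},r).$$
By convention, $\sigma_0=\sigma_{\min}$ and $\omega_\infty=\omega_{\min}$.

### 2.2 Unknown radius

If the radius is only known to lie in $(r_l,r_u)$, the minimax inefficiency is
$$\bar\rho_G=\inf_{r'\in(r_l,r_u)}\ \sup_{r\in(r_l,r_u)}\rho_G(r',r).$$
A radius $r'$ attaining the infimum is *least favorable*, and $\eta_{r'}$ is then *radius–minimax*.

### 2.3 Theoretical results

**Theorem 2.1** *Assume* (B) *and* (G). *Let $0\le r_l<r_u\le\infty$, and suppose $\omega_{\min}>0$ if $r_u=\infty$.*

**(a)** *For every $r'\in(0,\infty)$,*
$$\sup_{r\in(r_l,r_u)}\rho_G(r',r)\le\mu\Big(\frac{\omega_{r'}}{\omega_{r_u}}\Big)\vee\mu\Big(\frac{\sigma_{r'}}{\sigma_{r_l}}\Big). \tag{2.2}$$
*The two terms on the right are equal for some $r'=r_1\in(r_l,r_u)$.*

**(b)** *Let $r_l=0$, $r_u=\infty$. A least favorable radius exists, and every such radius $r_0$ satisfies*
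$$\sup_{r>0}\rho_G(r_0,r)=\mu\Big(\frac{\omega_{r_0}}{\omega_{\min}}\Big)=\mu\Big(\frac{\sigma_{r_0}}{\sigma_{\min}}\Big)=\bar\rho_G. \tag{2.3}$$
*The radius–minimax pIC $\eta$ is unique and does not depend on $G$. For $*=c$, respectively $*=v$ and $k=1$, it has the form*
$$\eta=(A\Lambda-a)\min\Big\{1,\frac b{|A\Lambda-a|}\Big\}, \tag{2.4c}$$
$$\eta=c\vee A\Lambda\wedge(c+b), \tag{2.4v}$$
*with $b=\omega(\eta)$ and some $A\in\mathbb R^{p\times k}$, $a\in\mathbb R^p$, $c\in(-b,0)$. Among all pICs of this form, with any clipping height $b$, it is the only one such that*
$$\frac{\omega(\eta)}{\omega_{\min}}=\frac{\sigma(\eta)}{\sigma_{\min}}. \tag{2.5}$$

**(c)** *For every $\eta\in\Psi$, in particular for every $\eta_{r'}$,*
$$\sup_{r\in(r_l,r_u)}\rho(\eta,r)=\rho(\eta,r_l)\vee\rho(\eta,r_u). \tag{2.6}$$
*There is an $r_0\in(r_l,r_u)$ with*
$$\rho_G(r_0,r_l)=\rho_G(r_0,r_u). \tag{2.7}$$
*For every such $r_0$, the common value in* (2.7) *equals*
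$$\sup_{r\in(r_l,r_u)}\rho_G(r_0,r)=\bar\rho_G=\min_{\eta\in\Psi}\ \sup_{r\in(r_l,r_u)}\rho(\eta,r). \tag{2.8}$$

**Remark 2.2** These are the assertions (2.20)–(2.26) and (2.28) of RKR. Their differentiability assumptions and their condition (2.27) are not required, and (c) now includes $r_l=0$ and $r_u=\infty$.

Convexity is part of their definition (2.15) of a $G$-risk. So their hypotheses imply (G) when "isotone" means strictly isotone, as in Ruckdeschel (2010; Theorem 4.1). If the word is read in the weak sense, their growth condition still excludes functions of $s$ alone. The only case outside (G) is then a pure bias risk, for which $\rho_G\equiv1$ and (2.3) is false in general. For instance, in one-dimensional normal location under contamination, the median is then optimal at every radius, although $\sigma_r^2/\sigma_{\min}^2=\pi/2$.

The condition $\omega_{\min}>0$ is imposed only where the statement divides by $\omega_{\min}$. ////

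## 3 Lemmas and Proofs

### 3.1 Quotients Of Risks

**Lemma 3.1** (a) *There are $\alpha\ge1$ and $\kappa>0$ such that $\mu(\nu)=\nu^\alpha$ and $G(w,s)\ge\kappa\,(w\vee s)^\alpha$.*

(b) *For all $\eta,\zeta\in\Psi$, the quotient $r\mapsto R(\eta,r)/R(\zeta,r)$ is continuous and monotone on $[0,\infty]$.*

**Proof** (a) The function $\mu(\nu)=G(\nu,\nu)/G(1,1)$ is multiplicative, convex and nondecreasing. It is not constant, since otherwise the isotone $G$ would be constant. So $\mu(\nu)=\nu^\alpha$ with $\alpha\ge1$.

The bound holds with $\kappa=G(0+,1)\wedge G(1,0+)$, and it remains to see that $\kappa>0$. For $0<\lambda<1$, monotonicity and convexity give
$$\lambda^\alpha G(w,s)=G(\lambda w,\lambda s)\le\lambda\,G(w,0+)+(1-\lambda)\,G\Big(0+,\frac s{1-\lambda}\Big).$$
If $G(0+,1)=0$, the last term vanishes. Letting $\lambda\uparrow1$ then shows $G(w,s)=G(w,0+)$, contrary to (G). By symmetry, also $G(1,0+)>0$.

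(b) Put $h(x)=\log G(e^x,1)$. Since $G$ is convex and isotone,
$$(x,y)\mapsto G(e^{x-y},e^{-y})=e^{h(x)-\alpha y}$$
is convex. Its sublevel set $\{h(x)\le\alpha y\}$ is the epigraph of $h/\alpha$, so $h$ is convex. For $0<r<\infty$,
$$\log R(\eta,r)=\alpha\log\sigma(\eta)+h\Big(\log r+\log\frac{\omega(\eta)}{\sigma(\eta)}\Big).$$
The difference of two translates of a convex function on $\mathbb R$ is continuous and monotone. This proves the claim on $(0,\infty)$. Finally,
$$\lim_{r\to0}R(\eta,r)=G(0+,1)\,R(\eta,0),\qquad \lim_{r\to\infty}r^{-\alpha}R(\eta,r)=G(1,0+)\,R(\eta,\infty),$$
and the positive constants cancel in the quotient. ////

By (a), each $R(\cdot,r)$, $r\in[0,\infty]$, is convex on $\Psi$ and continuous along segments. Moreover, $V(r)>0$ for $r<\infty$, $V(0)=\mu(\sigma_{\min})$, and $V(\infty)=\mu(\omega_{\min})$.

### 3.2 Optimization

**Lemma 3.2** *If a function $F$ satisfies* (G), *then $f(\eta)=F(\omega(\eta),\sigma(\eta))$ has exactly one undominated minimizer on $\Psi$. If $F$ is strictly isotone, there is no other minimizer.*

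**Proof** By Lemma 3.1(a), $\omega$ and $\sigma$ are bounded on each sublevel set of $f$. By (B), these sets are convex and closed in $L_2^p(P)$, hence weakly compact. So the minimizers form a nonempty closed convex set. Its unique element of least norm is undominated.

Suppose $\eta\ne\zeta$ are undominated minimizers. Their biases differ, say $\omega(\eta)<\omega(\zeta)$. Let $\bar w$ be the mean of their biases and $\bar s$ the mean of their norms. Since $T\eta=T\zeta\ne0$, they are not proportional, so their midpoint has norm less than $\bar s$. For $\lambda$ slightly above $1/2$, the pIC $\xi=\lambda\eta+(1-\lambda)\zeta$ therefore has $\omega(\xi)<\bar w$ and $\sigma(\xi)<\bar s$. Homogeneity and convexity yield the contradiction
$$f(\xi)<F(\bar w,\bar s)\le\min f.$$
For strictly isotone $F$, the midpoint of any two distinct minimizers already gives this contradiction. ////

The next lemma supplies both radii $r_0$ and $r_1$ of the theorem.

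**Lemma 3.3** *Let $0\le t_1<t_2\le\infty$, and let $\gamma_1,\gamma_2$ be positive numbers with $\gamma_i\ge V(t_i)$. Then*
$$f(\zeta)=\frac{R(\zeta,t_1)}{\gamma_1}\vee\frac{R(\zeta,t_2)}{\gamma_2}$$
*has an undominated minimizer $\eta$ on $\Psi$. If $f(\eta)>1$, the two terms are equal at $\eta$, and $\eta=\eta_r$ for some $r\in(t_1,t_2)$.*

**Proof** As a function of bias and standard deviation, $f$ is convex, isotone and homogeneous of degree $\alpha$. It is unbounded in each argument, because $t_1<\infty$ and $t_2>0$. So Lemma 3.2 provides $\eta$.

Assume $f(\eta)>1$, and consider the convex sets
$$B_r=\{\zeta\in\Psi\mid R(\zeta,r)<R(\eta,r)\},\qquad t_1\le r\le t_2.$$
If the $i$-th term of $f$ attains the maximum at $\eta$, then $R(\eta,t_i)>\gamma_i\ge V(t_i)$, so $B_{t_i}\neq\emptyset$. If the other term were smaller, a short step from $\eta$ towards a point of $B_{t_i}$ would decrease $f$. Hence the two terms are equal, and both $B_{t_1}$ and $B_{t_2}$ are nonempty. They are disjoint, since $\eta$ minimizes $f$.

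By the monotonicity in Lemma 3.1(b),
$$B_r\subset B_{t_1}\cup B_{t_2}. \tag{3.1}$$
No $B_r$ meets both sets on the right, for they would split a segment in $B_r$ into two nonempty, disjoint, relatively open parts. Thus the sets
$$J_i=\{r\in[t_1,t_2]\mid B_r\cap B_{t_i}\ne\emptyset\},\qquad i=1,2,$$
are disjoint. They are open in $[t_1,t_2]$ by the continuity in Lemma 3.1(b), and $t_i\in J_i$.

As the interval is connected, some $r\in(t_1,t_2)$ belongs to neither. By (3.1), $B_r=\emptyset$. So the undominated $\eta$ minimizes $R(\cdot,r)$; that is, $\eta=\eta_r$. ////

### 3.3 Clipping

The following lemma is needed only for the last two sentences of Theorem 2.1(b).

**Lemma 3.4** *Let $*=c$, or $*=v$ and $k=1$. An undominated $\eta$ with $b=\omega(\eta)>\omega_{\min}$ has the form* (2.4). *Conversely, every pIC of the form* (2.4), *with any $b\in(0,\infty)$, is undominated.*

**Proof** Let $C=\{\zeta\in L_2^p(P)\mid\omega(\zeta)\le b\}$. The function
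$$\varphi(y)=\inf\{\mathrm E|\zeta|^2\mid\zeta\in C,\ T\zeta=y\}$$
is convex and nonnegative, with value $\mathrm E|\eta|^2$ at $y_0=(0,D)$. Choose a pIC $\zeta_0$ with $\omega(\zeta_0)<b$. For $y$ near $y_0$ we have $\zeta_0+S(y-y_0)\in C$, so $\varphi(y)<\infty$. Hence $\varphi$ has a subgradient $2(-a,A)$ at $y_0$. With $Y=A\Lambda-a$, this gives
$$\mathrm E|\zeta|^2\ge\mathrm E|\eta|^2+2\,\mathrm E\,Y'(\zeta-\eta)\qquad(\zeta\in C).$$
Equivalently, $\mathrm E|\zeta-Y|^2\ge\mathrm E|\eta-Y|^2$, so $\eta$ is the point of $C$ nearest to $Y$.

For $*=c$, pointwise minimization yields (2.4c). For $*=v$, the set $C$ is invariant under the addition of constants. Therefore $\mathrm E(Y-\eta)=0$; that is, $a=0$. Put $c=\inf_P\eta$, which lies in $(-b,0)$ since $\eta$ is centered and nonzero. All functions with values in $[c,c+b]$ belong to $C$, and $\eta$ is one of them. Pointwise minimization among these yields (2.4v).

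Conversely, let $\eta$ be a pIC of the form (2.4), with $Y=A\Lambda-a$, respectively $Y=A\Lambda$. Let $\zeta\in\Psi$ have $\omega(\zeta)\le\omega(\eta)\le b$. For $*=c$ put $d=0$. For $*=v$ choose a constant $d$ with $c\le\zeta+d\le c+b$, and note that $\mathrm E(Y-\eta)=0$. Clipping is projection onto a convex set, so
$$(Y-\eta)'(\zeta+d-\eta)\le0\quad\text{a.e.}$$
Since $\mathrm E\,Y'(\zeta-\eta)=0$, integration gives $\mathrm E\,\eta'(\zeta-\eta)\ge0$. Thus $\sigma^2(\zeta)\ge\sigma^2(\eta)+\mathrm E|\zeta-\eta|^2$, and $\eta$ is undominated. ////

### 3.4 Proof Of Theorem 2.1

**Proof of (c)** We interchange two suprema and apply Lemma 3.1(b):
$$\sup_{r\in(r_l,r_u)}\rho(\eta,r)=\sup_{\zeta\in\Psi}\ \sup_{r\in(r_l,r_u)}\frac{R(\eta,r)}{R(\zeta,r)}=\sup_{\zeta\in\Psi}\ \max_{r\in\{r_l,r_u\}}\frac{R(\eta,r)}{R(\zeta,r)}.$$
This is (2.6).

Now use Lemma 3.3 with $t_1=r_l$, $t_2=r_u$ and $\gamma_i=V(t_i)$. If $f(\eta)>1$, it gives (2.7). Otherwise both boundary inefficiencies of $\eta$ equal $1$. Then (2.6) shows that $\eta=\eta_r$ for all $r\in(r_l,r_u)$, and each of these radii satisfies (2.7).

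Let $r_0$ satisfy (2.7), and let $\zeta\in\Psi$. The monotone quotient $R(\zeta,\cdot)/R(\eta_{r_0},\cdot)$ is at least $1$ at $r_0$, hence also at $r_l$ or at $r_u$. At that end, the inefficiency of $\zeta$ is at least the common value in (2.7). Together with (2.6), this proves (2.8). ////

**Proof of (b)** For $r_l=0$ and $r_u=\infty$, formula (2.6) reads
$$\sup_{r>0}\rho(\zeta,r)=\mu\big(M(\zeta)\big),\qquad M(\zeta)=\frac{\omega(\zeta)}{\omega_{\min}}\vee\frac{\sigma(\zeta)}{\sigma_{\min}}.$$
By (c), some $\eta=\eta_{r_0}$ satisfies (2.3) and (2.5) and minimizes $M$. Because of (2.5), any minimizer $\zeta$ of $M$ has $\omega(\zeta)\le\omega(\eta)$ and $\sigma(\zeta)\le\sigma(\eta)$, hence equals $\eta$. So every least favorable radius leads to this same pIC, the unique minimizer of $M$. The definition of $M$ does not involve $G$.

Consider the two cases (2.1). If $\omega(\eta)>\omega_{\min}$, Lemma 3.4 gives (2.4). Otherwise (2.5) forces $\eta=\hat\eta$, and (2.4) holds with $A=D\mathcal I^{-1}$, $a=0$, $b=\omega(\hat\eta)$ and, for $*=v$, $c=\inf_P\hat\eta$.

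Finally, any pIC of the form (2.4) is undominated. If it satisfies (2.5), its bias and standard deviation are proportional to those of $\eta$. One of the two pICs is then at least as good as the other in both respects, so they coincide. ////

**Proof of (a)** Let $0<r<r'<\infty$. Unless $\eta_r=\eta_{r'}$, Lemma 3.2 shows that the monotone quotient $R(\eta_r,\cdot)/R(\eta_{r'},\cdot)$ is below $1$ at $r$ and above $1$ at $r'$. In either case,
$$R(\eta_r,t)\le R(\eta_{r'},t)\ \text{ for } t\in[0,r],\qquad R(\eta_r,t)\ge R(\eta_{r'},t)\ \text{ for } t\in[r',\infty]. \tag{3.2}$$
Taking $t=0$ and $t=\infty$, we see that $\sigma_r$ is nondecreasing and $\omega_r$ is nonincreasing in $r$.

Now let $r'>0$ be arbitrary, and put $\nu=(\omega_{r'}/\omega_{r_u})\vee(\sigma_{r'}/\sigma_{r_l})$. For $r\in(r_l,r_u)$ we have $\omega_{r'}\le\nu\omega_r$ and $\sigma_{r'}\le\nu\sigma_r$. Hence $\rho_G(r',r)\le\mu(\nu)$, which is (2.2).

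To find $r_1$, use Lemma 3.3 with $t_1=0$, $t_2=\infty$, $\gamma_1=\mu(\sigma_{r_l})$ and $\gamma_2=\mu(\omega_{r_u})$. If $f(\eta)>1$, it gives $r_1\in(0,\infty)$ with
$$\frac{\sigma_{r_1}}{\sigma_{r_l}}=\frac{\omega_{r_1}}{\omega_{r_u}}>1,$$
and monotonicity forces $r_l<r_1<r_u$. If $f(\eta)\le1$, then for any $r_1\in(r_l,r_u)$,
$$\sigma(\eta)\le\sigma_{r_l}\le\sigma_{r_1},\qquad\omega(\eta)\le\omega_{r_u}\le\omega_{r_1}.$$
Since $\eta_{r_1}$ is undominated, equality holds throughout, and both quotients equal $1$. ////

**Remark 3.5** By (3.2), the function $r\mapsto R(\eta_r,t)$ is nonincreasing for $r<t$ and nondecreasing for $r>t$. So condition (2.27) of RKR, understood in the weak sense, always holds under (B) and (G). Also, (2.6) applied to intervals with one end at $r'$ shows that $r\mapsto\rho_G(r',r)$ is nonincreasing for $r<r'$ and nondecreasing for $r>r'$. This is the bowl shape of their inefficiency curves. ////
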